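# Replacing meshes by trees in RC interconnect

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much faster an interconnect network with loops can be than a tree of the same wire area, for RC networks with grounded capacitors and no limits on wire width. Every such network in the plane, with one source and $n$ terminals, can be replaced by a *single tree* whose delay is at most $O(\log n)$ times larger, simultaneously for all loads, driver resistances, and values of the wire capacitance per unit area. The tree may use new routes and junctions, and its wires may cross or share a route without contact. In an arbitrary routing graph the factor is $O(\log^2 n)$. The bounds hold for the critical 50% threshold delay, the critical Elmore delay, and the dominant time constant.

For a tri-state bus with $k$ terminals and identical drivers in any routing graph, we give a convex program whose solution can be rounded in polynomial time to a sized subtree. Its worst-case delay is within a *constant* factor of the best tree, and within $O(\log k)$ of the best network, of the same area.

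Two examples show that all three logarithmic factors are best possible up to constants. In the plane, even $n^{1-\epsilon}$ loops do not close the gap.

## 1 Introduction

The designer of a signal or clock net must choose a topology before choosing wire widths. Trees are the usual choice. Their Elmore delay has a closed form [Elm48, RPH83], and they can be sized by geometric programming [FD85]. McCoy and Robins [MR95] observed that extra wires, which create loops, can reduce delay. Vandenberghe, Boyd and El Gamal [VBE96, VBE97] made the sizing of such networks tractable, by showing that a bound on the dominant time constant is a linear matrix inequality. Their semidefinite programs (SDPs) also select a topology, because some optimal widths are zero. In their examples, notably a tri-state bus, the selected topologies contain loops.

This leaves two questions. How much can loops gain over a well-designed tree? And can convex optimization find a good topology when a tree is required? In this paper we answer the first question up to constant factors, and the second for the tri-state bus. We assume throughout that capacitors are grounded and widths are unrestricted.

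- A net with one source and $n$ terminals can be replaced by one rerouted tree, of no greater area, that is slower by at most $O(\log n)$ in the plane and $O(\log^2 n)$ in a routing graph, for every load pattern. In the plane, if only $M$ given load patterns matter, the factor is $O(\log(M+1))$.
- For a bus with $k$ terminals and identical drivers, a convex program gives a subtree of the routing graph that is within a constant factor of the best tree, and within $O(\log k)$ of any net, of the same area.
- Each logarithmic factor is attained by an example.

The results apply to the threshold delay itself as well as to its two usual substitutes.

For a single pattern of currents, resistive networks of minimum area are known to be trees; see Erhard and Johannes [EJ92]. Katifori, Szöllősi and Magnasco [KSM10] and Corson [Cor10] found that fluctuating loads produce loops, and the onset of loops is analyzed in [KRW20]. Gupta *et al.* [GKMN19] approximate the spanning tree of least dissipation when resistances and loads are fixed.

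Probabilistic tree embeddings [FRT04, Haj26] apply to every graph. Used directly for sizing, however, they lose one logarithm in area and another in resistance, and they control only an average over load patterns. The closest results that cover all loads at once come from potential theory, where capacities in Euclidean or Ahlfors-regular spaces are compared with capacities on a dyadic tree [HW83, BP92, ARSW14]. Those results assume a regular medium and do not account for area. We know of no earlier sharp bound on the delay of trees relative to arbitrary meshes.

We describe the circuit model in §2 and the delay measures in §3. Nets with one source are treated in §4, and the bus in §5. Section 6 gives the two examples. Section 7 discusses complexity and the limits of the model. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Circuit models

### 2.1 Nets

A *routing space* $X$ is either the plane with the Manhattan distance, or a *routing graph*, *i.e.*, a finite connected graph whose edges are intervals of given lengths. We write $d$ for distance in $X$.

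A *net* is a finite connected graph whose edges, the *wires*, follow curves in $X$. Wires make contact only at common nodes of the net, so they may cross or run side by side. One node $o$ is the *source*, and a set $V$ of $n\ge2$ other nodes are the *terminals*. These nodes lie at distinct prescribed points. All other nodes are *junctions* and may be placed freely. For points of a net, $d$ means the distance between their positions in $X$. A net without loops is a *tree*.

The width $w(y)$ at a point $y$ is piecewise continuous, bounded, and bounded away from zero. With $dy$ denoting arc length, the *area measure* is $d\nu=w\,dy$, and its total mass is the area $A$. We take the sheet resistance to be one. A voltage profile $\phi$ then dissipates the power

$$\mathcal E(\phi)=\int \phi'(y)^2\,d\nu(y).$$

The wires have capacitance $\beta\ge0$ to ground per unit area, terminal $x$ has a load $c_x\ge0$, and the source is driven through a resistance $r\ge0$. The capacitance measure and the total capacitance are

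$$\mu=\beta\nu+\sum_x c_x\delta_x,\qquad C_{\rm tot}=\beta A+\sum_x c_x .$$

This is the distributed form of the $\pi$ model in [VBE96]. A segment with conductance $\alpha x$ and area $lx$, where $x$ is the design variable, corresponds to a wire of length $\sqrt{l/\alpha}$.

### 2.2 Effective conductance

The effective conductance between a nonempty set $S\subseteq V$ and the source is

$$\kappa(S)=\min\{\mathcal E(\psi)\mid \psi(o)=0,\ \psi\ge1\text{ on }S\}.$$

It is nondecreasing in $S$, and $1/\kappa(\{x\})$ is the effective resistance $R(o,x)$. Let $\nu(S,s)=\nu\{y\mid d(y,S)<s\}$ be the wire area within distance $s$ of $S$.

We will use a form of the Nash-Williams inequality [NW59]. Suppose that $S_1\supseteq\cdots\supseteq S_j\ne\emptyset$, and that the positive radii $s_i$ satisfy $s_1\le d(o,S_1)$ and $s_{i+1}\le s_i/2$. Then

$$\kappa(S_j)\le\left(\sum_{i=1}^j\frac{s_i^2}{4\nu(S_i,s_i)}\right)^{-1}\le\frac{4}{j^2}\sum_{i=1}^j\frac{\nu(S_i,s_i)}{s_i^2}. \tag{1}$$

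To see this, let $\psi_i(y)=\min\{1,(2-2d(y,S_i)/s_i)_+\}$. This function is zero at $o$ and one on $S_j$, and $\mathcal E(\psi_i)\le g_i=4\nu(S_i,s_i)/s_i^2$. If $i'>i$, then $\psi_i=1$ wherever $\psi_{i'}\ne0$, so $\psi_i'\psi_{i'}'=0$ almost everywhere. A convex combination $\sum\theta_i\psi_i$ therefore dissipates at most $\sum\theta_i^2g_i$. The best weights give the middle expression in (1), and equal weights give the last.

## 3 Delay

Let $v(y,t)$ be the voltage when the net, initially at one volt, discharges through the driver. We use the three critical delays of [VBE96].

The *threshold delay* $T^{\rm thres}$ is the first time after which $v\le1/2$ at every point of the net.

The *Elmore delay* $T^{\rm elm}$ is the maximum over $y$ of

$$u(y)=\int_0^\infty v(y,t)\,dt=\int\big(r+g(y,z)\big)\,d\mu(z). \tag{2}$$

Here $g(y,z)$ is the voltage at $y$ caused by a unit current entering at $z$, with $o$ grounded. It satisfies $0\le g(y,z)\le R(o,z)$. In a tree, (2) becomes

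$$u(y)=rC_{\rm tot}+\int_{\text{path from }o\text{ to }y}\frac{\mu(\text{points below }z)}{w(z)}\,dz. \tag{3}$$

The *dominant time constant* is the largest eigenvalue of the integral operator on $L^2(\mu)$ with kernel $r+g$. Equivalently,

$$T^{\rm dom}=\sup_\phi\frac{\int\phi^2\,d\mu}{\mathcal E(\phi)+\phi(o)^2/r}, \tag{4}$$

where we require $\phi(o)=0$ if $r=0$.

The three measures satisfy

$$T^{\rm dom}\le T^{\rm elm},\qquad \tfrac12T^{\rm thres}\le T^{\rm elm}\le2T^{\rm thres}. \tag{5}$$

The first inequality bounds an eigenvalue by the largest row sum of a nonnegative kernel. The others follow because, with grounded capacitors, the dynamics preserve the pointwise order of voltages. Hence $v$ is nonincreasing in $t$, which gives $v(y,t)\le u(y)/t$. Also $v\le2^{-i}$ for $t> iT^{\rm thres}$, which gives $u\le2T^{\rm thres}$.

Write $T(c,\beta,r)$ for either $T^{\rm elm}$ or $T^{\rm dom}$. From (2), (4), and the triangle inequality for operator norms,

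$$T(c,\beta,r)\le T(c,0,0)+\beta\,T(0,1,0)+rC_{\rm tot}, \tag{6}$$

and each of the three terms on the right is at most $T(c,\beta,r)$. Finally, inserting the minimizer for $\kappa(S)$ in (4) gives

$$c(S)=\sum_{x\in S}c_x\le\kappa(S)\,T^{\rm dom}(c,0,0). \tag{7}$$

## 4 Replacing a mesh by a tree

In this section we prove the following result.

**Theorem 1.** *Let $\mathcal N$ be a net with $n$ terminals in a routing space $X$. Let $K=\log n$ if $X$ is the plane, and $K=\log^2n$ if $X$ is a routing graph. There is a tree $\mathcal T$ in $X$, with the same source and terminals and no greater area, such that*

$$T_{\mathcal T}(c,\beta,r)\le O(K)\,T_{\mathcal N}(c,\beta,r)\qquad\text{for all }c\ge0,\ \beta\ge0,\ r\ge0,$$

*where $T$ is any one of $T^{\rm thres}$, $T^{\rm elm}$, $T^{\rm dom}$. In the plane, if $c$ is restricted to $M$ given load vectors, one can take $K=\log(M+1)$.*

We first build a tree for $\beta=r=0$ (§4.1 to §4.3), and then taper its wires to account for their own capacitance (§4.4). The quantities $\nu$, $A$ and $\kappa$ refer to $\mathcal N$, and $T_0(c)=T^{\rm dom}_{\mathcal N}(c,0,0)$.

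### 4.1 Reduction to rings

If all loads are allowed, set $f_x=\kappa(\{x\})$ and $n_0=n$. If nonzero load vectors $c^1,\dots,c^M$ are given, set

$$f_x=\frac{\kappa(\{x\})}{n}+\sum_{i=1}^M\frac{c^i_x}{T_0(c^i)},\qquad n_0=M+1 .$$

In both cases (7) shows that $c_x\le f_xT_0(c)$ for every allowed load, and that $\sum_{x\in S}f_x\le n_0\kappa(S)$ for every $S$.

For each integer power $D$ of two, define the *ring* $W=\{x\in V\mid D\le d(x,o)<2D\}$ and the nearby area

$$A_D=\nu\{y\mid D/2\le d(y,o)\le3D\}.$$

Each point is counted in at most three of the $A_D$. For a nonempty ring, (1) with the single radius $D/2$ gives $\kappa(W)\le16A_D/D^2$. Put $L=\lceil\log_4n_0\rceil$. Then

$$D^24^{-L}\sum_{x\in W}f_x\le16A_D. \tag{8}$$

We will connect each ring to $o$ by its own tree $\mathcal T_D$, with three properties.

- **(P1)** For $\beta=r=0$ and every allowed load, its Elmore delay is at most $T_0(c)$.
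- **(P2)** Its area is $O(K)A_D$.
- **(P3)** Every path from $o$ has length at most $5D$.

The tree comes from nested partitions of $W$ into *clusters*, at levels $j=1,\dots,L$, with level 1 the coarsest. Each cluster has a junction. It is wired to the junction of its parent cluster, or to $o$ if $j=1$. Each terminal is wired to the junction of its level $L$ cluster. Wires follow shortest routes, and wires of length zero are contracted.

Give the wire above cluster $S$ the *weight* $\omega=\kappa(S)$, and the wire above terminal $x$ the weight $\omega=f_x$. The load below any wire is then at most $\omega T_0(c)$. By (3), property (P1) holds if the lengths $l_e$ and widths $w_e$ satisfy

$$\sum_{e}\frac{\omega_el_e}{w_e}\le1\quad\text{along every path from }o. \tag{9}$$

This condition does not involve the loads.

### 4.2 Nets in the plane

Take nested grids of half-open squares of side $s_j=D2^{-j}$. The level $j$ clusters are the nonempty intersections of $W$ with these squares, and the junctions are at the centers. The wire above a level $j$ cluster has length $s_j$ if $j\ge2$, and at most $5s_1$ if $j=1$. A terminal wire has length at most $s_L$. Every path therefore has length at most $3D$, which gives (P3).

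The key estimate is

$$s_j^2\sum_{S\text{ at level }j}\kappa(S)\le\frac{36A_D}{j}. \tag{10}$$

To prove it, apply the last bound in (1) to the chain of ancestors of each $S$. A level $i$ cluster has at most $s_i^2/s_j^2$ descendants at level $j$. The left side of (10) is therefore at most

$$\frac4{j^2}\sum_{i=1}^j\ \sum_{S'\text{ at level }i}\nu(S',s_i).$$

A point is at distance less than $s_i$ from at most nine squares of level $i$. So each inner sum is at most $9A_D$, and (10) follows.

Now give the wire above a level $j$ cluster $S$ the width $\kappa(S)s_j\sqrt{jL}$, and the wire above terminal $x$ the width $f_xs_L$. The sum in (9) is at most $1+\sum_{j\le L}5/\sqrt{jL}\le11$. By (8) and (10), the area is at most

$$16A_D+\sum_{j=1}^L5\sqrt{jL}\cdot\frac{36A_D}{j}\le376LA_D .$$

Multiplying all widths by 11 gives (P1) and (P2).

Note that the factor $1/j$ in (10) comes from the dimension of the plane. Without it this method would give area of order $L^2A_D$.

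### 4.3 Nets in a routing graph

Here all loads are allowed, so $n_0=n$. We replace the squares by a variant of the random-shift clusters of Miller, Peng and Xu [MPX13]. Kyng, Probst Gutenberg and Rieder [KPR25] showed that the scaled distances to such cluster centers sum to $O(\log n)$ in expectation over all scales. In our variant this follows from a telescoping product.

Let $\Lambda=\log(4n^2)$ and $s_j=D2^{-j}/\Lambda$ for $j\ge0$. Draw independent standard exponential variables $E_{j,z}$ for $1\le j\le L$ and $z\in W$. For a point $y$, define

$$z_j(y)=\operatorname*{argmin}_{z\in W}\ E_{j,z}\,e^{d(y,z)/s_j}.$$

Then $z_j(y)=z$ with probability

$$p_j(y,z)=\frac{e^{-d(y,z)/s_j}}{Z_j(y)},\qquad Z_j(y)=\sum_{z\in W}e^{-d(y,z)/s_j}.$$

Two terminals belong to the same level $j$ cluster if they have the same *label* $(z_1,\dots,z_j)$. The junction is placed at the position of $z_j$. The wire above a level $j$ cluster $S$ has width $\kappa(S)s_j$, and the wire above terminal $x$ has width $f_xs_L$.

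Put $\xi_j(y)=d(y,z_j(y))/s_j$. Since $s_{j-1}=2s_j$, we have $\mathbf E\,e^{\xi_j/2}=Z_{j-1}/Z_j$. By independence, for $J\le L$,

$$\mathbf E\exp\Big(\frac12\sum_{j=1}^J\xi_j(y)\Big)=\frac{Z_0(y)}{Z_J(y)}\le\frac{n}{Z_J(y)}. \tag{11}$$

*Delay and length.* For $x\in W$ we have $Z_L(x)\ge1$. By (11), Markov's inequality, and a union bound, with probability at least $3/4$,

$$\sum_{j=1}^L\xi_j(x)\le2\Lambda\quad\text{for all }x\in W. \tag{12}$$

Assume (12) and consider the path from $o$ to $x$. The ratio of length to $s_j$ is at most $4\Lambda$ for the level 1 wire, and at most $\xi_j+2\xi_{j-1}$ for the level $j$ wire when $j\ge2$. The terminal wire has length $\xi_Ls_L$. The sum in (9) is therefore at most $4\Lambda+3\sum_j\xi_j\le10\Lambda$. The path has length at most $10\Lambda s_1=5D$, which is (P3). By (8), the terminal wires have total area at most $2\Lambda s_L^2\sum_xf_x\le32A_D$.

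*Area of the cluster wires.* By (1), the wire of length $l_S$ above a level $j$ cluster has area at most $4\nu(S,s_j)l_S/s_j$. The total area of these wires is thus at most $4\int F\,d\nu$, where

$$F(y)=\sum_{j=1}^L\ \sum_{\substack{S\text{ at level }j\\ d(y,S)<s_j}}\frac{l_S}{s_j}.$$

The function $F$ vanishes outside the region that defines $A_D$. We claim that $\mathbf EF(y)\le10e^4\Lambda$.

Suppose the cluster with label $(z_1,\dots,z_j)$ contains a terminal within distance $s_j$ of $y$. By the triangle inequality, for each $i\le j$,

$$E_{i,z_i}e^{d(y,z_i)/s_i}\le\gamma_i\min_{z}E_{i,z}e^{d(y,z)/s_i},\qquad\gamma_i=e^{2s_j/s_i}.$$

With $p=p_i(y,z_i)$, this event has probability $\gamma_ip/(\gamma_ip+1-p)\le\gamma_ip$. The events for different $i$ are independent, and $\prod_{i\le j}\gamma_i\le e^4$. So a label contributes to $F(y)$ with probability at most $e^4$ times the probability that it is the label of $y$ itself.

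The length $l_S$ is determined by the label. Only levels $j\le J$ contribute, where $J$ is the last level with $d(y,W)<s_J$; if there is no such level, $F(y)=0$. The length bounds used above now give

$$\mathbf EF(y)\le e^4\Big(4\Lambda+3\,\mathbf E\sum_{j\le J}\xi_j(y)\Big).$$

Since $Z_J(y)\ge1/e$, Jensen's inequality and (11) bound the last expectation by $2\log(en)\le2\Lambda$. This proves the claim.

With probability at least $3/4$, the cluster wires therefore have area at most $160e^4\Lambda A_D$. With probability at least $1/2$, this bound and (12) both hold. Multiplying all widths by $10\Lambda$ then gives (P1), with area $O(\Lambda^2)A_D$, which is (P2).

### 4.4 Wire capacitance and driver resistance

Let $\tau=T^{\rm elm}_{\mathcal N}(0,1,0)$ and $\lambda^2=T^{\rm dom}_{\mathcal N}(0,1,0)$ be the delays of the unloaded net, and write $d(y)=d(y,o)$. A net that is fast when unloaded has little area far from its source:

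$$\int e^{d/\lambda}\,d\nu\le4A,\qquad\int e^{d^2/(4\tau)}\,d\nu\le3A. \tag{13}$$

The first bound is an estimate of Agmon's type [Agm82]. Let $\phi=e^{d/(2\lambda)}$. Applying (4) to $\phi-1$ gives $\|\phi-1\|\le\lambda\|\phi'\|\le\|\phi\|/2$ in $L^2(\nu)$. Hence $\|\phi\|^2\le4A$.

For the second bound, let $u$ be the function (2) for $c=0$, $\beta=1$, $r=0$. It satisfies $0\le u\le\tau$, and $\int u'\psi'\,d\nu=\int\psi\,d\nu$ whenever $\psi(o)=0$. For real $a$, let $\phi=\exp(ad-a^2u/2)$. Since $|d'|\le1$,

$$\int(\phi-1)\,d\nu=\int\phi\,\big(au'd'-\tfrac12a^2u'^2\big)\,d\nu\le\frac12\int\phi\,d\nu .$$

So $\int\phi\,d\nu\le2A$, and therefore $\int e^{ad}d\nu\le2Ae^{a^2\tau/2}$. Averaging over a centered Gaussian $a$ of variance $1/(2\tau)$ gives $\int e^{d^2/(4\tau)}d\nu\le2\sqrt2A$.

We now taper $\mathcal T_D$. Let $w$ be its width and $h(y)$ the path length from $o$ to $y$. Define

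$$a=\max\Big\{\frac{D}{80\tau},\frac1{10\lambda}\Big\},\qquad b(z)=\int_{y\text{ below }z}e^{a(h(y)-h(z))}w(y)\,dy,\qquad\hat w=w+ab .$$

Moving away from $o$ along a wire, $b'=-\hat w$. Also $b$ is additive at junctions and zero at leaves. So $b(z)$ is exactly the area below $z$ when the widths are $\hat w$, and $b\le\hat w/a$. This has three consequences.

First, by (3) and (P3), the tapered tree has $T^{\rm elm}(0,1,0)\le5D/a\le400\tau$.

Second, if $\phi(o)=0$, then

$$\int\phi^2\hat w\,dy=\int2\phi\phi'\,b\,dy\le\frac2a\int|\phi\phi'|\,\hat w\,dy .$$

The Cauchy-Schwarz inequality gives $T^{\rm dom}(0,1,0)\le4/a^2\le400\lambda^2$.

Third, the area grows by a factor of at most $e^{5aD}$. On the region that defines $A_D$ we have $d\ge D/2$, so $e^{5aD}\le e^{d^2/(4\tau)}+e^{d/\lambda}$ there. By (P2) and (13), the tapered trees of all rings have total area at most $K_1A$, where $1\le K_1=O(K)$. Widening the wires preserves (P1).

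Let $\mathcal T$ consist of the tapered trees, joined at $o$, with all widths divided by $K_1$. Its area is at most $A$. The scaling multiplies the first term of (6) by $K_1$ and leaves the second unchanged. With $C_{\rm tot}$ the total capacitance of $\mathcal N$, we obtain from (5) and (6)

$$T^{\rm elm}_{\mathcal T}\le K_1T_0(c)+400\beta\tau+rC_{\rm tot},\qquad T^{\rm dom}_{\mathcal T}\le K_1T_0(c)+400\beta\lambda^2+rC_{\rm tot}.$$

By the remark after (6), the right sides are at most $(K_1+401)T^{\rm elm}_{\mathcal N}$ and $(K_1+401)T^{\rm dom}_{\mathcal N}$, respectively. The bound on $T^{\rm thres}$ follows from (5). This completes the proof of Theorem 1.

Note that (P1) compares the *Elmore delay* of the tree with the *dominant time constant* of the mesh. Suppose $\beta=r=0$, and an SDP has produced a mesh that meets a separate bound on $T^{\rm dom}$ for each of any number of load patterns. Then one tree with $O(K)$ times the area meets all the same bounds on $T^{\rm elm}$.

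## 5 Tri-state bus topology design

A *bus* is a net with a set $V$ of $k\ge2$ loaded terminals, any one of which can act as the source through the same resistance $r$. For each delay measure, $T_{\rm bus}$ is the maximum over the $k$ choices. Minimizing area subject to a bound on $T^{\rm dom}_{\rm bus}$ is the problem of [VBE96, §5.4], here without the upper limit on widths.

Let the terminals be vertices of a routing graph $X$, and fix one terminal $o$. For a probability vector $m$ on $V\setminus\{o\}$, define

$$I_m(x)=\int_0^{d(x,o)}\frac{ds}{\sqrt{m(B(x,s))}},$$

where $B(x,s)$ is the closed ball. This is a finite sum of convex functions of $m$. Let $\Gamma$ be the optimal value of the convex program

$$\begin{array}{ll}\text{minimize}&\max_{x\ne o}I_m(x)\\ \text{subject to}&m\ge0,\quad\sum_xm_x=1.\end{array}\tag{14}$$

The objective is a majorizing measure functional of the kind used by Fernique [Fer75] and Talagrand [Tal90] to bound random processes. Borst *et al.* [BDOS21] treat such functionals as convex programs to be rounded.

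**Theorem 2.** *From (14) one can compute, in polynomial time, a subtree $\mathcal T$ of $X$ that contains the terminals, together with a constant width for each edge, with the following property. Let $\mathcal N$ be any net in $X$ on the same terminals, and scale the widths of $\mathcal T$ so that the two areas agree. Then for all $c,\beta,r\ge0$,*

$$T^{\rm elm}_{\rm bus}(\mathcal T)\le\begin{cases}O(1)\;T^{\rm dom}_{\rm bus}(\mathcal N)&\text{if }\mathcal N\text{ is a tree},\\ O(\log k)\;T^{\rm dom}_{\rm bus}(\mathcal N)&\text{in general.}\end{cases}$$

By (5), the same bounds hold with any of the three measures on either side. Taking $X$ to be a given mesh shows that the tree can be obtained from it by deleting and resizing wires.

### 5.1 Delay of a bus

Let $R$ be the largest effective resistance between two terminals. Every bus satisfies

$$T^{\rm dom}_{\rm bus}\ge C_{\rm tot}\max\{r,R/4\}\ge\tfrac15C_{\rm tot}(r+R). \tag{15}$$

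The bound $rC_{\rm tot}$ was noted after (6). For the other bound, let $\phi$ be the potential that is 0 and 1 at two terminals attaining $R$, so that $\mathcal E(\phi)=1/R$. Since $\phi^2+(1-\phi)^2\ge1/2$, one of $\phi$ and $1-\phi$ has squared $L^2(\mu)$ norm at least $C_{\rm tot}/4$. Insert it in (4), with the source at the terminal where it vanishes.

Conversely, if the bus is a tree whose leaves are terminals, then (2) gives

$$T^{\rm elm}_{\rm bus}\le C_{\rm tot}(r+R). \tag{16}$$

Only the total capacitance enters (15) and (16), so both hold for the lumped $\pi$ model as well.

The product $AR$ is unchanged when all widths are scaled. It remains to show that $AR=\Omega(\Gamma^2)$ for every tree, that $AR=\Omega(\Gamma^2/\log k)$ for every net, and that we can find a subtree with $AR=O(\Gamma^2)$.

For $t>0$, let $\rho_t(x)$ be the smallest $s\geq 0$ such that $m(B(x,s))\ge t$ or $s\ge d(x,o)$. This radius is nondecreasing in $t$ and 1-Lipschitz in $x$. Exchanging the order of integration gives

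$$I_m(x)=\frac12\int_0^\infty\rho_t(x)\,t^{-3/2}\,dt. \tag{17}$$

### 5.2 Lower bound for trees

Suppose that, in a net of area $A$, every terminal is joined to $o$ by a simple path whose series resistance is at most $R_0$. We show that for every $m>0$,

$$\sum_xm_xI_m(x)\le4\sqrt{AR_0}. \tag{18}$$

Let $P(z)$ be the total mass of the terminals whose paths pass through $z$. By the Cauchy-Schwarz inequality,

$$\Big(\int\sqrt P\,dz\Big)^2\le\int w\,dz\int\frac Pw\,dz\le AR_0 .$$

(The integral $\int\sqrt P$ is a concave network cost of the kind introduced by Gilbert [Gil67].)

Fix $t$, and let each terminal $x$ mark the points of its path at path length less than $\rho_t(x)/2$ from $x$. Among the terminals that mark a point $z$, let $x$ have the largest $\rho_t$. All of them are at distance less than $\rho_t(x)$ from $x$, so their total mass is less than $t$. It is also at most $P(z)$. Therefore

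$$\frac12\sum_xm_x\rho_t(x)\le\int\min\{P(z),t\}\,dz .$$

Multiply by $t^{-3/2}$ and integrate over $t$. Since $\int_0^\infty\min\{P,t\}t^{-3/2}dt=4\sqrt P$, (17) gives (18).

For use in §6.1, note that the same proof applies when the paths end in a set $O$ of points, with $d(x,O)$ in place of $d(x,o)$ in the definitions of $I_m$ and $\rho_t$.

To pass from the average in (18) to a maximum, let $p$ be a probability vector and let $m(p)$ be the average of $p$ and the uniform vector. The map that sends $p$ to the Euclidean projection of $p+I_{m(p)}$ onto the simplex is continuous. By Brouwer's theorem it has a fixed point. At that point, with $m=m(p)$,

$$\max_xI_m(x)=\sum_xp_xI_m(x)\le2\sum_xm_xI_m(x).$$

In a tree we may take $R_0=R$. We conclude that **every tree has $AR\ge\Gamma^2/64$**.

### 5.3 Lower bound for meshes

Now consider any net. Move its area measure to the nearest terminals other than $o$, normalize it, and let $m$ be the average of the result and the uniform vector. For every terminal $x\ne o$,

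$$m(B(x,2s))\ge\frac{\nu(\{x\},s)}{2A},\qquad m_x\ge\frac1{2k}.$$

Let $D=d(x,o)$, $s_j=D2^{-j}$, and $L=\lceil\log_4k\rceil$. By (1),

$$\sum_{j=0}^{L+1}\frac{s_j^2}{\nu(\{x\},s_j)}\le4R(o,x)\le4R ,$$

and in particular $D^2\le4AR$. Split the integral $I_m(x)$ at the radii $s_j$ and apply the Cauchy-Schwarz inequality:

$$I_m(x)\le s_L\sqrt{2k}+\sum_{j=1}^L2s_{j+1}\sqrt{\frac{2A}{\nu(\{x\},s_{j+1})}}\le2\sqrt{2AR}+4\sqrt{2LAR}.$$

We conclude that **every net has $AR\ge\Gamma^2/(72L)$**.

### 5.4 Rounding to a subtree

Let $m>0$ satisfy $\max_xI_m(x)\le\gamma$, where $\gamma=O(\Gamma)$. We group the terminals by mass, in stages. The greedy selection is familiar from facility location [MP03], and the staged aggregation from single-sink network design [GMM01].

Write $\rho^i=\rho_{100^i}$ for integers $i_0\le i\le1$, where $100^{i_0}\le\min_xm_x$. By (17) and monotonicity in $t$,

$$\sum_i10^{-i}\rho^i(x)\le\tfrac{10}9I_m(x)\le2\gamma. \tag{19}$$

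At stage $i$, scan the terminals in order of increasing $\rho^i$, starting with $o$. If some earlier center is within distance $4\rho^i(x)$ of $x$, call it $\pi_i(x)$. Otherwise make $x$ a *center* and set $\pi_i(x)=x$. At stage $i_0$ all terminals are centers, and at stage 1 only $o$ is. For $i\le0$, lay a shortest path of width $10^i$ from each stage $i$ center $z\ne o$ to $\pi_{i+1}(z)$. Its length is at most $4\rho^{i+1}(z)$.

*Area.* A stage $i$ center $z\ne o$ has $d(z,o)>4\rho^i(z)$, so the ball $B_z=B(z,\rho^i(z))$ has mass at least $100^i$. The selection rule makes these balls disjoint. Every terminal $y\in B_z$ has $\rho^i(y)\ge\rho^i(z)/2$, since otherwise $\pi_i(y)$ would be an earlier center within distance $3\rho^i(z)$ of $z$. Hence

$$\rho^{i+1}(z)\le\rho^{i+1}(y)+\rho^i(z)\le3\rho^{i+1}(y).$$

Averaging over $B_z$ and summing over $z$, the stage $i$ paths have area at most $12\cdot10^{-i}\sum_ym_y\rho^{i+1}(y)$. By (19), the total area is at most $240\gamma$.

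*Resistance.* Starting from a terminal $x=x_{i_0}$, follow the paths through $x_{i+1}=\pi_{i+1}(x_i)$ until $x_1=o$. Let $\Delta_i$ be the length traveled up to $x_i$. Since $\rho^{i+1}$ is 1-Lipschitz,

$$\Delta_{i+1}\le\Delta_i+4\big(\rho^{i+1}(x)+\Delta_i\big).$$

By (19), the sum $\Sigma=\sum_i10^{-i}\Delta_i$ satisfies $\Sigma\le\Sigma/2+8\gamma$. The series resistance of the route is at most $\sum_i10^{-i}\Delta_{i+1}=10\Sigma\le160\gamma$.

Finally, give each edge of $X$ the largest width of any path that uses it. Take a shortest-path tree from $o$ with respect to the edge resistances, and prune the branches that contain no terminal. The area is still at most $240\gamma$, and each terminal is within resistance $160\gamma$ of $o$. So **this subtree has $AR=O(\Gamma^2)$**.

Together with (15), (16), §5.2 and §5.3, this proves the bounds in Theorem 2. The running time is discussed in §7.

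## 6 Examples

In both examples we bound the dominant time constant of the competing net from below, and the Elmore delay of the mesh from above. By (5), the conclusions hold for all three delay measures.

### 6.1 Square grid

Let $\mathcal N$ be the $p\times p$ grid in the plane, with wires of unit length and width. One corner is $o$, and the other $n=p^2-1$ nodes are terminals. The area is $A\le2n$.

The resistance between any two points of $\mathcal N$ is $O(\log n)$. For opposite corners of a square subgrid this is standard [LP17, Chapter 9], and any two nodes are linked by at most two diagonal moves and one unit step.

Let $\mathcal N'$ be any net in the plane on the same points, with fewer than $q\le n/72$ independent loops. Let $A'$ be its area and $R'$ its largest effective resistance from $o$ to a terminal. We show that

$$A'R'\ge\frac{n}{4608}\log^2\frac n{72q}. \tag{20}$$

Choose a spanning tree of $\mathcal N'$. Let $O$ consist of $o$, the ends of the wires outside this tree, and the branch points of the subtree that these nodes span. Then $|O|\le4q$, and each component left by removing $O$ touches at most two points of $O$.

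Shorting $O$ to $o$ does not increase any resistance. After shorting, the resistance from a terminal to $O$ is either that of a single path, or of the form $r_0+r_1r_2/(r_1+r_2)$, where the two paths to $O$ have resistances $r_0+r_1$ and $r_0+r_2$. In both cases some path from the terminal to $O$ has resistance at most $2R'$.

Apply (18) with the set $O$ and uniform $m$. A ball of radius $s\ge1$ contains at most $9s^2$ grid points. So at least half of the terminals are farther than $s_0=\sqrt{n/(72q)}$ from $O$, and each of these has

$$I_m(x)\ge\int_1^{s_0}\frac{\sqrt n}{3s}\,ds=\frac{\sqrt n}{6}\log\frac n{72q}.$$

Hence $\frac{\sqrt n}{12}\log\frac n{72q}\le4\sqrt{2A'R'}$, which is (20). (This logarithm is the divergence known in branched transport at the critical exponent; see [DS07].)

Now fix $0<\epsilon<1$ and let $n$ be large. Suppose $\mathcal N'$ has at most $n^{1-\epsilon}$ loops and $A'\le A$. Then $R'=\Omega(\epsilon^2\log^2n)$. With $\beta=r=0$ and a unit load at a single terminal $x$, both $T^{\rm dom}$ and $T^{\rm elm}$ equal $R(o,x)$. So for one of these $M=n$ load patterns,

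$$T^{\rm dom}_{\mathcal N'}\ge\Omega(\epsilon^2\log n)\,T^{\rm elm}_{\mathcal N}.$$

The planar bounds in Theorem 1 are therefore sharp, and remain so if $n^{1-\epsilon}$ loops are allowed.

The same grid, viewed as a bus with $k=p^2$ terminals and $r=0$, has $T^{\rm elm}_{\rm bus}=O(\log k)(\beta A+\sum_x c_x)$ by (2). By (15) and (20), every tree with $A'\le A$ has $T^{\rm dom}_{\rm bus}=\Omega(\log^2k)(\beta A+\sum_x c_x)$. So the factor $\log k$ in Theorem 2 is sharp as well. When $c=0$ the assumption $A'\le A$ is not needed: no amount of area lets a tree match the grid.

### 6.2 Expander

For arbitrarily large $n$ there are 3-regular graphs on $n$ vertices whose Laplacian has spectral gap at least a fixed $\eta\in(0,1]$ [HLW06]. Take the vertices as terminals. Add a source $o$, joined to a set $U$ of $\lceil\sqrt n\rceil$ vertices. Let $X$ be this graph with unit lengths, and let $\mathcal N$ be $X$ with unit widths. For large $n$ we have $A\le2n$. We set $\beta=r=0$.

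Small sets of terminals have large conductance in $\mathcal N$:

$$\kappa_{\mathcal N}(S)\ge\eta|S|/8\quad\text{if }|S|\le|U|. \tag{21}$$

Indeed, let $\psi(o)=0$ and $\psi\ge1$ on $S$, and let $\bar\psi$ be the mean of $\psi$ over $V$. Then

$$\mathcal E(\psi)\ge\eta\sum_{x\in V}(\psi(x)-\bar\psi)^2+\sum_{x\in U}\psi(x)^2 .$$

If $\bar\psi\le1/2$, each vertex of $S$ contributes at least $\eta/4$. Otherwise each vertex of $U$ contributes at least $\eta/8$.

Let $\mathcal T$ be any tree in $X$ with the same source and terminals and area at most $A$. Put $\ell=\lfloor0.1\log_2n\rfloor$. A ball of radius $4\ell$ in the expander has at most $3n^{0.4}$ vertices. So for large $n$, at least $n/2$ terminals have $d(x,o)>4\ell$.

Assign each such terminal to the point $z$ on its path in $\mathcal T$ whose depth is a multiple of $\ell$ and whose path distance from the terminal lies in $[\ell,2\ell)$. Let $S_z$ be the set assigned to $z$. Its members are within distance $4\ell$ of each other, by routes too short to pass through $o$. Hence $|S_z|\le3n^{0.4}\le|U|$, and (21) gives

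$$\sum_z\kappa_{\mathcal N}(S_z)\ge\eta n/16 .$$

In $\mathcal T$, consider the function that is zero except below $z$, where it rises with slope $1/\ell$ until it reaches one. It equals one on $S_z$. For different $z$ these functions rise on disjoint parts of the tree, so

$$\sum_z\kappa_{\mathcal T}(S_z)\le2n/\ell^2 .$$

Some set $S=S_z$ therefore has $\kappa_{\mathcal N}(S)\ge(\eta\ell^2/32)\,\kappa_{\mathcal T}(S)$.

Hold $S$ at one volt in $\mathcal N$, ground $o$, and let $c_x\ge0$ be the current that enters at $x\in S$. Use these numbers as loads, with no load elsewhere. Then $c(S)=\kappa_{\mathcal N}(S)$, and the function (2) for $\mathcal N$ is this same potential, so $T^{\rm elm}_{\mathcal N}=1$. By (7),

$$T^{\rm dom}_{\mathcal T}\ge\frac{\kappa_{\mathcal N}(S)}{\kappa_{\mathcal T}(S)}=\Omega(\log^2n).$$

So Theorem 1 is sharp for routing graphs.

### Summary

| Setting | Worst-case ratio | Upper bound | Lower bound |
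|---|---|---|---|
| One source, all loads, plane | $\Theta(\log n)$ | §4.2, §4.4 | §6.1 |
| One source, $M$ given loads, plane | $\Theta(\log(M+1))$ | §4.2, §4.4 | §6.1 |
| One source, all loads, routing graph | $\Theta(\log^2n)$ | §4.3, §4.4 | §6.2 |
| Tri-state bus, routing graph | $\Theta(\log k)$ | §5 | §6.1 |

Table 1: *Delay of the best tree relative to a mesh of the same area.* Each entry holds for $T^{\rm thres}$, $T^{\rm elm}$ and $T^{\rm dom}$.

## 7 Conclusions

### Computational complexity

Problem (14) has $k-1$ variables and $O(k^2)$ terms. Adding the constraints $m_x\ge1/(2k)$ raises its value by a factor of at most $\sqrt2$. On the resulting set the objective lies between $\max_xd(x,o)$ and $\sqrt{2k}$ times that number, and its subgradients are polynomially bounded on the same scale. The ellipsoid method therefore finds a solution within a constant factor of the optimum in polynomial time. The rounding in §5.4 then has $O(\log k)$ stages and uses only sorting and shortest paths. One topology serves the entire area-delay tradeoff curve.

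The constructions in §4 are explicit as well. They use distances, one effective conductance for each wire of the tree, and the two delays of the unloaded mesh. When $M$ loads are given, they also use the $M$ values $T_0(c^i)$.

### General conclusions

The proofs identify the advantage of a mesh. In (1), the same metal contributes at every length scale, to different groups of terminals. By (18), a tree must pay for the scales separately. In the plane this matters only when one net has to serve many load patterns or many drivers, and the gain is at most logarithmic in their number.

The results have several limits. The constants are large, and we have not tried to reduce them. Upper or lower limits on width, coupling capacitors, skew, and tolerance to faults are outside the model. The tree in Theorem 1, unlike the one in Theorem 2, need not be a subgraph of the given mesh. We do not know whether the factor $O(\log^2n)$ can be reached for all loads by deleting and resizing wires alone.
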